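# LIMITING BEHAVIOR OF THE LOWER TAIL OF BUNDLE STRENGTH WITH CONCOMITANT VARIATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X_1,\dots,X_n$ be independent filament strengths, $X_j$ having the distribution $G(x|y_j)$ determined by a concomitant variate $y_j$, and let $B_n$ be the strength of the bundle under equal load sharing. The distributions are assumed smooth and uniformly integrable, with a common power law at the origin. The load curves $x(1-G(x|y))$ are assumed strictly concave up to a common point beyond their maxima, and no higher afterwards than at that point. We determine $P(B_n\le n\sigma)$ up to a factor $1+o(1)$, uniformly in the concomitants, for every $\sigma$ below the asymptotic strength with $n\sigma\to\infty$. One formula, made of a normal tail, a series over the zeros of the Airy function and a determinant, covers this whole range. For fixed $\sigma$ it has the form $C_nn^{-1/6}\exp(-nI-2.338\ldots Jn^{1/3})$. Under the same conditions, the strength of a chain of $m$ independent copies of the bundle has a Gumbel limit however $m$ and $n$ tend to infinity.

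*Mathematics Subject Classification.* Primary 60F10, 62E20; secondary 62G30, 62N05.

*Key words and phrases.* bundle strength; concomitant variates; large deviations; Airy function; permanent; chain of bundles.

## 1. INTRODUCTION

Cables and composites work under loads at which failure is very unlikely. What reliability theory needs from a model of strength is therefore its lower tail, with a small relative error. The same tail governs a long specimen, which breaks at the weakest of many cross sections.

Let $X_{n1}\le\dots\le X_{nn}$ be the ordered strengths of $n$ parallel filaments, and $\hat F_n$ their empirical distribution function. When the surviving filaments share the load equally, the bundle has strength
$$B_n=\max_i\,(n+1-i)X_{ni}=\sup_{x\ge0}\,nx(1-\hat F_n(x)).$$
Daniels (1945) proved that $B_n$ is asymptotically normal. Sen, Bhattacharyya and Suh (1973) and Phoenix and Taylor (1973) widened the model. Barbour (1981), Smith (1982) and Daniels (1989) studied a correction of order $n^{1/3}$ to the mean. Smith also obtained a Gumbel law for a chain of $m$ bundles in the range $\log m=o(n^{1/3})$, where the normal approximation still controls the tail. At the other extreme, Harlow, Smith and Taylor (1983) fixed $n$ and let the load tend to zero. See Li and Lynch (2019) for a survey. Zhou and Sen (2011) attached to each filament a concomitant variate $y$, such as its length or diameter, and found Gaussian limits for the strength of the bundle formed by the nearest neighbors of a given $y$.

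We know of no asymptotic equivalent for the failure probability between the normal zone and the zone of vanishing loads, even for identical filaments. We give one here, with arbitrary concomitants $y_1,\dots,y_n$. Write $G_j=G(\cdot|y_j)$ and
$$\bar G=n^{-1}\sum_jG_j,\qquad \theta_n=\sup_xx(1-\bar G(x)).$$
Under the smoothness, concavity and integrability conditions [A1]–[A3] below, we show that
$$P(B_n\le n\sigma)\sim K\,\Phi(-\sqrt{2nI})\,\mathcal A(n^{1/3}J)\qquad(\sigma<\theta_n,\ n\sigma\to\infty).$$
Here $\Phi$ is the normal distribution function, $\mathcal A$ is a universal function, and $I,J,K$ are computed from $\sigma$ and the $G_j$.

Several ideas come from elsewhere. The rate $I$ is an information projection in the sense of Csiszár (1984). Airy functions describe Brownian motion near a curved barrier (Groeneboom (1989), Ferrari and Spohn (2005)). Mallein (2015) obtained $n^{1/3}$ exponents for inhomogeneous random walks. Elvey Price, Fang and Wallner (2021) used corrected Airy profiles to estimate recurrences up to constant factors. The determinant approximation of a permanent is due to McCullagh (2014), and our proof of the version needed here adapts an estimate of Han and Niles-Weed (2024).

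Section 2 describes the most likely way for a bundle to fail, and compares unequal filaments with identical ones. Section 3 states the limit theorems. The proofs are in section 4.

## 2. THE EMPIRICAL DISTRIBUTION OF A WEAK BUNDLE

The concomitants range over an arbitrary set $\mathcal C$, and no regularity in $y$ is required. Put $h(x,y)=x(1-G(x|y))$. We assume that there are $\rho,\alpha,x^*,c>0$ such that the following hold for all $y\in\mathcal C$.

**[A1:]** $G(\cdot|y)$ has a density $g(\cdot|y)\in C^3(0,\infty)$. On each bounded interval $(0,x_1]$, with $C$ independent of $y$,
$$C^{-1}\le x^{1-\rho}g(x|y)\le C,\qquad |(x\partial_x)^r\{x^{1-\rho}g(x|y)\}|\le Cx^\alpha,\quad r=1,2,3.$$

**[A2:]** (a) $-h_{xx}=2g+xg_x\ge cg$ on $(0,x^*]$.

(b) $h_x(x^*,y)\le-c$, and $h(x,y)\le h(x^*,y)$ for $x\ge x^*$.

**[A3:]** $\sup_y\int_t^\infty x\,dG(x|y)\to0$ as $t\to\infty$.

Remarks: (1) Every Weibull law satisfies the conditions. So do Weibull filaments of length $y$, with $G(x|y)=1-\exp(-yx^\rho)$, when $\sup\mathcal C/\inf\mathcal C<\rho+1$.

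(2) The conditions pass to mixtures of the $G(\cdot|y)$, with the same constants.

**2.1 The Tilted Distributions.** Let $F$ be such a mixture, with density $f$, and set
$$\omega(x)=x^2f(x),\qquad \chi(x)=x\omega'(x)/\omega(x).$$
The function $x(1-F(x))$ has a unique maximizer $b<x^*$, and its maximum is $\theta(F)=\omega(b)$. For $0<\sigma<\theta(F)$ define $a\in(0,b)$ by
$$\frac1\sigma=\frac1a+\frac{F(a)}{\omega(a)}.\tag{2.1}$$
The right side has derivative $-F\omega'/\omega^2<0$, and falls from $\infty$ to $1/\theta(F)$. Let $\bar x$ be the point of $[a,b]$ nearest to $x$, and put
$$dQ(x)=\frac{\sigma}{\omega(\bar x)}\,dF(x).$$
By (2.1), $Q$ is a distribution function. It satisfies $x(1-Q(x))\le\sigma$, with equality on $[a,b]$. Define
$$\Delta=\log\frac{\omega(b)}{\omega(a)},\qquad \lambda=\int_a^b\frac{\chi(x)}{x^2}dx,\qquad J=\Big(\frac\sigma2\Big)^{1/3}\int_a^b\frac{\chi(x)^{2/3}}{x^{4/3}}dx,$$
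$$I_F(\sigma)=\int\log\frac{dQ}{dF}\,dQ=\log\frac{\sigma}{\omega(a)}-\sigma\lambda .$$

For unequal filaments the appropriate mixture depends on the load.

**Proposition 1.** *Assume [A1] and [A2], and let $0<\sigma<\theta_n$. There are unique positive weights $\gamma_1,\dots,\gamma_n$ with mean 1 such that $F=n^{-1}\sum\gamma_jG_j$ has $\theta(F)>\sigma$ and every*
$$dQ_j=\gamma_j\,\frac{\sigma}{\omega(\bar x)}\,dG_j$$
*is a probability measure. The weights are bounded away from $0$ and $\infty$, uniformly. The number*
$$I=I_F(\sigma)+n^{-1}\sum_j\log\gamma_j=n^{-1}\sum_j\mathrm{KL}(Q_j\|G_j)$$
*is the least mean Kullback–Leibler divergence from $G_1,\dots,G_n$ among laws whose average $R$ has $\sup_xx(1-R(x))\le\sigma$. Moreover $P(B_n\le n\sigma)\le e^{-nI}$.*

**2.2 Comparison with Identical Filaments.** Let $F=n^{-1}\sum\gamma_jG_j$, where the weights have mean 1 and are bounded away from $0$ and $\infty$. Let $\tilde P$ be the law under which the strengths are i.i.d. with distribution $F$. For $0\le x_1<x_2\le x^*$ define the likelihood ratios *censored at* $(x_1,x_2)$:
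$$\ell_j(x)=\gamma_j\begin{cases}G_j(x_1)/F(x_1),&x\le x_1,\\ g_j(x)/f(x),&x_1<x\le x_2,\\ (1-G_j(x_2))/(1-F(x_2)),&x>x_2.\end{cases}$$
Then $n^{-1}\sum_j\ell_j\equiv1$. If an event $E$ depends only on $\hat F_n$ restricted to $[x_1,x_2]$, averaging over permutations gives
$$P(E)=\Big(\prod_j\gamma_j^{-1}\Big)\,\tilde E\Big[\frac{\operatorname{per}(\ell_j(X_i))}{n!};E\Big],\tag{2.2}$$
where per denotes the permanent.

**Proposition 2.** *Let $\ell=(\ell_{ij})$ be $n\times n$ matrices with entries in $[C^{-1},C]$ and all row means equal to 1. Suppose that the singular values of $\ell/n$ have sum at most $C$, and put $e_{ij}=\ell_{ij}-1$.*

*(a) $\operatorname{per}(\ell)/n!$ is bounded by a constant depending only on $C$.*

*(b) If the column means are uniformly $1+o(n^{-1/2})$, then*
$$\operatorname{per}(\ell)/n!=\det(\mathrm{Id}-e^{\mathsf T}e/n^2)^{-1/2}+o(1).$$

## 3. LIMITING BEHAVIOR OF THE BUNDLE STRENGTH

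Take $F$ and $I$ from Proposition 1, and compute $a,b,Q,\Delta,\lambda,J$ from this $F$. With $\ell_j$ censored at $(a,b)$, let $M$ be the $n\times n$ matrix
$$M_{jk}=n^{-1}\int(\ell_j-1)(\ell_k-1)\,dQ .$$
It is nonnegative definite with bounded trace. The matrix $(M_{jk}+1/n)$ is doubly stochastic with entries of order $1/n$, so the norm of $M$ is bounded away from 1. Hence $\det(\mathrm{Id}-M)$ is bounded away from 0. Put
$$K=\frac{\sqrt{2I}}{J}\cdot\frac{(\sigma/2)^{1/3}\,e^{\Delta/6}}{\{ab\,\chi(a)\chi(b)\}^{1/6}\,\{Q(a)(1-Q(b))\det(\mathrm{Id}-M)\}^{1/2}} .$$
Let $z_1=-2.338\ldots>z_2>\cdots$ be the zeros of the Airy function Ai, and set
$$\Lambda(\tau)=\sum_{k\ge1}\frac{e^{z_k\tau}}{\mathrm{Ai}'(z_k)^2},\qquad \mathcal A(\tau)=\tau\Lambda(\tau).$$
This series also occurs in diffraction theory (Hewett (2015)). The main result is the following.

**Theorem 1.** *Assume [A1]–[A3]. Let $y_1,\dots,y_n\in\mathcal C$ and $\sigma$ depend on $n$ in any way such that $\sigma<\theta_n$ and $n\sigma\to\infty$. Then*
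$$P(B_n\le n\sigma)=(1+o(1))\,K\,\Phi(-\sqrt{2nI})\,\mathcal A(n^{1/3}J).\tag{3.1}$$

Remarks: (1) For identical filaments $\gamma_j=1$ and $M=0$. Then (3.1) requires only the points $a,b$ and two integrals.

(2) As $\Delta\to0$ we have $K\to1$, and $\mathcal A(0+)=1$. Thus (3.1) joins the normal approximation in the central zone. The Airy factor begins to matter when $-\log P$ is of order $n^{1/3}$.

**Corollary 1.** *Under [A1]–[A3], if $\sigma$ and $\theta_n-\sigma$ are positive and bounded away from zero, then*
$$P(B_n\le n\sigma)\sim\frac{KJ}{\mathrm{Ai}'(z_1)^2\sqrt{4\pi I}}\;n^{-1/6}\exp(-nI+z_1Jn^{1/3}),$$
*and $I,J,K$ are bounded away from $0$ and $\infty$.*

**Corollary 2.** *Let $(X_i,Y_i)$, $i\le n$, be i.i.d., with $Y_i$ in a subset $\mathcal C$ of a Euclidean space and conditional distributions satisfying [A1]–[A3]. Let $\hat\theta(y)=\sup_xx(1-G_{nk}(x|y))$ be the $k$ nearest neighbor estimator of Zhou and Sen. As $k\to\infty$, with $k\le n$ arbitrary, $P(\hat\theta(y)\le\sigma\mid Y_1,\dots,Y_n)$ is given by (3.1) for the $k$ selected concomitants, provided $\sigma$ is below their $\theta_k$ and $k\sigma\to\infty$. This holds uniformly in $y$ and in the $Y_i$.*

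Now let $S_{m,n}$ be the minimum of $m$ independent copies of $B_n$, which is the strength of a chain of $m$ bundles.

**Theorem 2.** *Assume [A1]–[A3], and let $m,n\to\infty$ in any manner. Define $\sigma$ by $P(B_n\le n\sigma)=1/m$. Then $\sigma<\theta_n$ eventually, and for every real $u$,*
$$P\{\lambda(S_{m,n}-n\sigma)\le u\}\to1-\exp(-e^u).$$
*The same holds for any $\sigma<\theta_n$ with $n\sigma\to\infty$ that makes the right side of (3.1) asymptotic to $1/m$. Such a $\sigma$ exists if $\limsup\log m/(n\log n)<\rho$.*

## 4. PROOFS

Constants $c,C$, and those implied by $O$ and $\asymp$, do not depend on $n$, $\sigma$ or the concomitants. In proving limit statements we pass freely to subsequences.

### 4.1 Preliminary Results

**Lemma 1.** *Uniformly over mixtures $F$ and $0<\sigma<\theta(F)$:*

*(a) On $(0,x^*]$, $f\asymp x^{\rho-1}$ and $\chi\asymp1$, and $x\chi'$, $x^2\chi''$ are bounded. Also $c\le b\le x^*-c$, and $x^*(1-F(x^*))\le(1-2c_0)\theta(F)$ for some $c_0>0$.*

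*(b) $a\asymp\sigma$, $Q(a)\asymp1$, $d\log a/d\log\sigma\asymp1$, $\Delta\asymp\log(b/a)\asymp\log(\theta(F)/\sigma)$, and $\sigma\lambda\asymp J\asymp\Delta\wedge1$.*

*(c) $I_F'(\sigma)=-\lambda$ and $I_F(\sigma)=\rho\log(1/\sigma)+O(1)$.*

Proof: Part (a) follows from [A1] and [A2], since $x(1-F(x))$ has slope 1 at the origin and second derivative $-f\chi$. Equation (2.1) and its derivative give
$$\frac a\sigma=1+\frac{F(a)}{af(a)},\qquad \frac{d\log a}{d\log\sigma}=\frac1{\chi(a)Q(a)},\qquad Q(a)=1-\frac\sigma a.\tag{4.1}$$
Together with $\chi\asymp1$ these give (b). Substituting them in the formula for $I_F$ and in its derivative gives (c). ∎

PROOF OF PROPOSITION 1: For nonnegative weights with mean 1, form $F$, $b$ and $a$, taking $a=b$ if $\sigma\ge\theta(F)$. Define new weights with mean 1, proportional to $1/\int\omega(\bar x)^{-1}dG_j$. This map is continuous, so it has a fixed point by Brouwer's theorem. By [A1] the ratios of the new weights are bounded.

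If $a=b$ at the fixed point, all weights equal 1 and $\sigma\ge\theta_n$, which is excluded. So $a<b$. The total masses of the $Q_j$ are equal and their average is that of $Q$, so each is 1.

Put $V(x)=\log\omega(\bar x)$. Then $dV=\chi\,dx/x$ on $[a,b]$, and $V$ is constant on either side. For laws $R_j$ with average $R$, integration by parts gives
$$n^{-1}\sum\mathrm{KL}(R_j\|G_j)=n^{-1}\sum\mathrm{KL}(R_j\|Q_j)+I+\int(R-Q)\,dV .$$
The last term is nonnegative if $x(1-R(x))\le\sigma$. Thus $(Q_j)$ is the unique minimizer, and it determines the weights. In the same way, the density of $\otimes G_j$ with respect to $\otimes Q_j$ is
$$\exp\Big\{-nI-n\int(\hat F_n-Q)\,dV\Big\},\tag{4.2}$$
which is at most $e^{-nI}$ on $\{B_n\le n\sigma\}$. ∎

We shall use the following continuity property of determinants.

(D) Suppose two nonnegative definite $n\times n$ matrices have entries $O(1/n)$ and differ entrywise by $o(1/n)$, and that one has norm at most $1-c$. Then their values of $\det(\mathrm{Id}-\cdot)$ are asymptotically equal.

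Indeed, the traces of their $r$th powers differ by $o(1)$ and are bounded by $C(1-c/2)^r$.

PROOF OF PROPOSITION 2: First suppose that the column means equal 1 as well. Write the singular value decomposition $e/n=\sum_ks_ku_kv_k^{\mathsf T}$, with $s_k>0$. The vectors $u_k,v_k$ are orthogonal to the constants, and $\sum s_k\le C$. Also $s_k\le1-c$, because $\ell/n$ is doubly stochastic with entries at least $c/n$.

Take independent standard complex normal variables $\zeta_k$, and set
$$\xi=\sum_k\sqrt{ns_k}\,\zeta_ku_k,\quad \xi'=\sum_k\sqrt{ns_k}\,\zeta_kv_k,\quad S=\sum_ks_k|\zeta_k|^2,\quad Z=\sum_ks_k\zeta_k^2 .$$
Then $E\xi_i\overline{\xi'_j}=e_{ij}$. Let $\mathsf e_r$ be the $r$th elementary symmetric polynomial. Expanding the permanent and using Wick's formula,
$$\frac{\operatorname{per}(\ell)}{n!}=\sum_{r=0}^nt_r,\qquad t_r=\frac{(n-r)!}{n!}\,E\big[\mathsf e_r(\xi)\overline{\mathsf e_r(\xi')}\big].$$

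Since $\sum\xi_i=0$ and $\sum|\xi_i|^2=nS$, the inequality of the means gives $|\prod(1+z\xi_i)|^2\le(1+|z|^2S)^n$. By Cauchy's estimate and Stirling's formula,
$$|\mathsf e_r(\xi)|^2\le\frac{n^nS^r}{r^r(n-r)^{n-r}}\le C\sqrt{r+1}\binom nrS^r .$$
The same holds for $\xi'$. As $Ee^{(1+c)S}\le C$ for some $c>0$, we get $|t_r|\le C\sqrt{r+1}\,(1+c)^{-r}$.

Next, by the Cauchy–Schwarz inequality,
$$E|\xi_i|^2=n\sum_ks_ku_{ki}^2\le n\Big(\sum_ks_k^2u_{ki}^2\Big)^{1/2}=\Big(\sum_je_{ij}^2\Big)^{1/2}\le C\sqrt n .$$
So $\max|\xi_i|=o_p(\sqrt n)$. Since $\sum\xi_i^2=nZ$, it follows that $\prod(1+z\xi_i/\sqrt n)-e^{-z^2Z/2}\to0$ in probability, locally uniformly in $z$. The same holds for $\xi'$. The bound on $\mathsf e_r$ gives uniform integrability, whence
$$t_{2r+1}=o(1),\qquad t_{2r}=\frac{E|Z|^{2r}}{4^r\,r!^2}+o(1).$$
The main terms are at most $ES^{2r}/(2r)!$, so they too decay geometrically. The law of $Z$ is rotation invariant, so their sum is $E|e^{Z/2}|^2=\prod(1-s_k^2)^{-1/2}$. This proves (a) and (b) in the doubly stochastic case.

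In general, let $s$ minimize
$$\Omega(s)=\sum_i\log\Big(n^{-1}\sum_j\ell_{ij}e^{s_j}\Big)\quad\text{subject to }\sum_js_j=0 .$$
Multiply column $j$ by $e^{s_j}$ and normalize the rows. By the Lagrange condition, the resulting matrix $\tilde\ell$ has all row and column means equal to 1. Comparing two columns shows that the $s_j$ are bounded, so $\tilde\ell$ satisfies our hypotheses with a new constant. Now $\operatorname{per}\ell=e^{\Omega(s)}\operatorname{per}\tilde\ell$ and $\Omega(s)\le\Omega(0)=0$. This gives (a).

Let the column means of $\ell$ be $1+\delta_j$. In case (b) the Euclidean norm $\|\delta\|$ tends to 0. Between $0$ and $s$, the Hessian of $\Omega$ is a sum of $n$ multinomial covariance matrices with all probabilities at least $c/n$. Therefore
$$0\ge\Omega(s)\ge\delta\cdot s+c\|s\|^2 .$$
Hence $\|s\|\to0$ and $\Omega(s)\to0$, and (D) completes the proof. ∎

The matrices $(\ell_j(X_i))$ in (2.2) always satisfy the hypotheses of Proposition 2. Only the singular values need comment. On $(x_1,x_2]$ we have $|\ell_j'(x)|\le Cx^{\alpha-1}$ and
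$$\ell_j(x)=\ell_j(x_2)-\int_{x_1}^{x_2}\big[1_{\{v>x\}}v^{(\alpha-1)/2}\big]\big[v^{(1-\alpha)/2}\ell_j'(v)\big]dv .$$
Both brackets are bounded in $L^2$. A matrix of inner products of bounded vectors has singular values with sum $O(n)$, and what remains has rank at most three and bounded entries. In particular,
$$P(E)\le C\Big(\prod\gamma_j^{-1}\Big)\tilde P(E)\quad\text{if $E$ depends only on $\hat F_n$ on $[0,x^*]$.}\tag{4.3}$$

**Lemma 2.** *Let $L\to\infty$ and fix $\delta>0$. Condition on all the $X_j\wedge x^*$. Uniformly on the event $nx^*(1-\hat F_n(x^*))\le(1-\delta)L$, the conditional probability that $\sup_{x\ge x^*}nx(1-\hat F_n(x))>L$ tends to zero.*

Proof: There are $O(L)$ strengths above $x^*$. They are conditionally independent and uniformly integrable. By [A2](b) each exceeds $x$ with probability at most $x^*/x$, so $nx(1-\hat F_n(x))$ has mean at most $(1-\delta)L$. On a fixed interval $[x^*,x_1]$, use Chebyshev's inequality on a fine finite grid, and monotonicity. The supremum over $x\ge x_1$ is at most $\sum X_j1_{\{X_j>x_1\}}$, whose mean is an arbitrarily small multiple of $L$ for large $x_1$. ∎

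Let $\xi_s$ now be a Brownian motion with variance $2s$, started at $x\ge0$. Define
$$H(x)=P(\xi_s>-s^2\text{ for all }s\ge0),\qquad P_s\phi(x)=E\big[e^{-\int_0^s\xi_v dv}\phi(\xi_s);\ \xi>0\text{ on }[0,s]\big].$$
The function $H$ is continuous, with $H(0)=0$ and $H(\infty)=1$. The semigroup $P_s$ is symmetric on $L^2(0,\infty)$, with generator $d^2/dx^2-x$ and a Dirichlet condition at 0. The functions $\mathrm{Ai}(x+z_k)/\mathrm{Ai}'(z_k)$ form an orthonormal basis, with eigenvalues $e^{z_ks}$. Write $A(x)=\mathrm{Ai}(x+z_1)$.

**Lemma 3.** *We have $\int_0^\infty HA=1$ and $\int_0^\infty H\,P_sH=\Lambda(s)$. As $s\to\infty$, $e^{-z_1s}P_sH\to A/\mathrm{Ai}'(z_1)^2$ uniformly. As $s\to0$, $s\Lambda(s)\to1$.*

Proof: Let $H_s(x)$ be the probability that $\xi_v>-v^2$ for $v\le s$. As in Groeneboom (1989), the Cameron–Martin formula gives $H_s=e^{-s^3/3}P_s(e^{s\,\cdot})$. By symmetry of $P_s$,
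$$\int_0^\infty H_s(x)\mathrm{Ai}(x+z_k)\,dx=e^{-s^3/3}\int_{z_k}^\infty e^{sv}\mathrm{Ai}(v)\,dv .$$
Since $\int_{\mathbb R}e^{sv}\mathrm{Ai}(v)dv=e^{s^3/3}$, letting $s\to\infty$ gives $\int_0^\infty H(x)\mathrm{Ai}(x+z_k)dx=1$ for every $k$.

Now $P_sH\le e^{-sx+s^3/3}$ lies in $L^2$, with coefficients $e^{z_ks}/\mathrm{Ai}'(z_k)$. Hence $\int H\,P_sH=\|P_{s/2}H\|_2^2=\Lambda(s)$. The uniform limit follows because $P_1$ is bounded from $L^2$ to $L^\infty$. Finally, the classical asymptotics of the zeros give $\mathrm{Ai}'(z_k)^{-2}\sim z_k-z_{k+1}$, so $\Lambda(s)\sim\int_0^\infty e^{-sv}dv$ as $s\to0$. ∎

### 4.2 Identical Filaments

In this subsection $F$ is any mixture, possibly depending on $n$. We put $N=n+1$ and $L=N\sigma$, and assume that
$$\sigma<\theta(F),\qquad L\to\infty,\qquad n\Delta^2\to\infty .$$
Under $\tilde P$, the $U_i=F(X_{ni})$ are uniform order statistics. Set
$$x(v)=\frac L{N-v},\qquad t(v)=F(x(v)).$$
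Then $B_n\le L$ means that $U_i\le t(i)$ for all $i$. As long as $x(v)\le x^*$,
$$t'(v)=\frac{\omega(x(v))}L,\qquad \kappa(v):=\frac{t''(v)}{t'(v)}=\frac{\chi(x(v))}{N-v},\qquad \kappa'=O(\kappa^2),\quad\kappa''=O(\kappa^3).$$

Let $v_a=NQ(a)$ and $v_b=NQ(b)$, so that $x(v_a)=a$ and $x(v_b)=b$. By the definitions of $a$ and $b$, the tangent to $t$ at $v_a$ passes through $(0,0)$, and the tangent at $v_b$ passes through $(N,1)$. Put $p=\lceil v_a\rceil$ and $q=\lfloor v_b\rfloor$. By Lemma 1,
$$p\asymp N-p\asymp n,\qquad N-q\asymp L,\qquad q-p\asymp n(\Delta\wedge1).$$
For $p\le i\le q$ define
$$m_i=t(i)-t(i-1),\quad r_i=\frac{m_i}{m_{i+1}},\quad \epsilon_i=(2\kappa(i))^{1/3},\quad \eta_i=\frac{\kappa'(i)}{6\kappa(i)^2}.$$
The $\eta_i$ are bounded, and
$$r_i=1-\tfrac12\epsilon_i^3+O(\epsilon_i^6),\qquad \frac{\epsilon_{i+1}}{\epsilon_i}=1+\eta_i\epsilon_i^3+O(\epsilon_i^6),\qquad \eta_{i+1}-\eta_i=O(\epsilon_i^3).\tag{4.4}$$
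Comparing sums over $p\le i<q$ with integrals,
$$\tau:=\sum\frac{\epsilon_i^2}2=n^{1/3}J+o(1\wedge n^{1/3}J),\qquad \sum\frac{\epsilon_i^3}2=\Delta+o(1\wedge\Delta),\qquad \sum\epsilon_i^4=O(L^{-1/3}).\tag{4.5}$$

For bounded $\phi$ on $[0,\infty)$ let
$$T_i\phi(w)=e^{-1-w}\int_0^{1+r_iw}e^v\phi(v)\,dv,\qquad T_{i,j}=T_i\cdots T_{j-1}.$$
(For constant $r_i$ the eigenfunctions reduce to deformed exponentials, whose Airy asymptotics appear in Dovgal et al. (2020).)

**Lemma 4.** *Let $u_-,u_+\ge0$ be uniformly bounded functions depending on $n$. Suppose that $u_-(w)-H(\epsilon_pw)\to0$ along every sequence $w=o(n^{1/2})$, and that $u_+(w)-H(\epsilon_qw)\to0$ along every sequence $w=o(L^{1/2})$. Then*
$$\int_0^\infty u_-\,T_{p,q}u_+\,dw\sim(\epsilon_p\epsilon_q)^{-1/2}e^{7\Delta/6}\Lambda(\tau).$$

Proof: *Step 1: blocks.* Let $W_{l+1}=r_lW_l+1-E_{l+1}$, with independent standard exponential $E_l$. Then
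$$T_{i,j}\phi(w)=E\Big[e^{-\sum_{l=i}^{j-1}(1-r_l)W_l}\phi(W_j);\ W_i,\dots,W_j\ge0\ \Big|\ W_i=w\Big].$$
In particular each $T_i$ is a positive contraction in the supremum norm. Put $d=1-r_i\cdots r_{j-1}$. The sum in the exponent equals $dw+\sum d_l(1-E_l)$, with $0\le d_l\le d$. Dropping the positivity constraint gives, for small $d$,
$$T_{i,j}1(w)\le\exp\{-dw+(j-i)d^2\}.\tag{4.6}$$

Call $\sum_{l=i}^{j-1}\epsilon_l^2/2$ the *duration* of the block $[i,j)$, and suppose it tends to $s\in(0,\infty)$. By (4.4), $\epsilon_l/\epsilon_i\to1$ on the block, $d\sim s\epsilon_i$, and $(j-i)d^2\to2s^3$. By Donsker's theorem, if $\epsilon_iW_i\to x$, then $\epsilon_iW_l$, with time measured by duration, converges to $\xi$.

Consequently, if $\phi^{(n)}$ are uniformly bounded and $\phi^{(n)}(x/\epsilon_j)$ converges locally uniformly to a continuous $\phi(x)$, then
$$T_{i,j}\phi^{(n)}(x/\epsilon_i)\to P_s\phi(x)\quad\text{uniformly in }x\ge0.\tag{4.7}$$
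Indeed, the convergence holds along every convergent sequence of starting points, and (4.6) controls large $x$.

*Step 2: bounded $\tau$.* Here $\Delta\to0$, $L\asymp n$ and $\epsilon_q\sim\epsilon_p$. If $\tau\to s>0$, the assertion follows from (4.6), (4.7), dominated convergence and Lemma 3.

If $\tau\to0$, then $\Delta\sim\epsilon_p\tau$ and $(q-p)\Delta^2\to0$. Start from $w=z/\Delta$, with $z>0$ fixed. Then $w=o(n^{1/2})$, $\epsilon_pw\to\infty$, and $\max_l|\Delta W_l-z|\to0$ in probability. The integrand therefore tends to $e^{-z}$. By (4.6), the integral is asymptotic to $1/\Delta\sim\Lambda(\tau)/\epsilon_p$.

*Step 3: approximate eigenfunctions.* It remains to treat $\tau\to\infty$. Define
$$\Pi_i(x)=\tfrac13z_1x+\big(\tfrac5{12}-\tfrac12\eta_i\big)x^2,\qquad \psi_i(w)=\{1+\epsilon_i\Pi_i(\epsilon_iw)\}A(\epsilon_iw),$$
$$\phi_i=\psi_i+\psi_i',\qquad \mu_i=\exp\big\{\tfrac12z_1\epsilon_i^2+\big(\tfrac7{12}-\tfrac12\eta_i\big)\epsilon_i^3\big\}.$$
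Then $\phi_i(w)=A(\epsilon_iw)+O(\epsilon_i)$ uniformly. We claim that
$$\|T_i\phi_{i+1}-\mu_i\phi_i\|_\infty\le C\epsilon_i^4.\tag{4.8}$$

Since $\psi_{i+1}(0)=0$, we have exactly
$$T_i\phi_{i+1}(w)=e^{-(1-r_i)w}\psi_{i+1}(1+r_iw).$$
Drop the index $i$ and put $x=\epsilon w$. By (4.4),
$$(1-r)w=\tfrac12\epsilon^2x+O(\epsilon^5x),\qquad \epsilon_{i+1}(1+rw)=x+\epsilon+(\eta-\tfrac12)\epsilon^3x+O(\epsilon^4(1+x)).$$
The coefficients of $\epsilon_{i+1}\Pi_{i+1}-\epsilon\Pi$ are $O(\epsilon^4)$. Apply Taylor's formula to $T_i\phi_{i+1}-\mu_i\phi_i$. The remainders are uniformly $O(\epsilon^4)$, because $A$ and its derivatives decay faster than any power.

The terms of order $1$ and $\epsilon$ cancel. The coefficient of $\epsilon^2$ is $\{A''-(x+z_1)A\}/2=0$. The coefficient of $\epsilon^3$ is
$$\Pi'A'+\tfrac12\Pi''A-\tfrac12(x+z_1)A'+\tfrac16A'''+(\eta-\tfrac12)xA'-\big(\tfrac7{12}-\tfrac12\eta\big)A .$$
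It vanishes because $A'''=A+(x+z_1)A'$. This proves (4.8). By (4.4) and (4.5),
$$\prod_{i=p}^{q-1}\mu_i\sim e^{z_1\tau+7\Delta/6}(\epsilon_p/\epsilon_q)^{1/2}.\tag{4.9}$$

*Step 4: from additive to relative errors.* Choose $p=i_0<i_1<\cdots$ in $[p,q]$, with consecutive blocks of duration $1+o(1)$. Define positive measures $\nu_k$ and numbers $D_k,\Gamma_k$ by
$$\nu_k(\phi)=\epsilon_p\int u_-\,T_{p,i_k}\phi\,dw,\qquad D_k=\nu_k(1),\qquad \Gamma_k=\nu_k(\phi_{i_k}).$$
By Step 1 and Lemma 3, $D_1=O(1)$ and $\Gamma_1\to\int H\,P_1A=e^{z_1}$.

Let $\bar\mu_k=e^{z_1}+o(1)$ be the product of the $\mu_i$ over $[i_k,i_{k+1})$, and $\delta_k$ the sum of the $\epsilon_i^4$ over that block. Telescoping (4.8) gives
$$|\Gamma_{k+1}-\bar\mu_k\Gamma_k|\le C\delta_kD_k.\tag{4.10}$$
The function $P_11$ is continuous and vanishes at $0$ and $\infty$, while $A>0$ on $(0,\infty)$. So $P_11\le e^{z_1}/8+C_0A$ for some $C_0$. By (4.7), for large $n$ and all $k$,
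$$D_{k+1}\le\tfrac14e^{z_1}D_k+C_0\Gamma_k .$$

Fix $C_1\ge4C_0e^{-z_1}$ with $D_1\le C_1\Gamma_1$. If $D_k\le C_1\Gamma_k$, then (4.10) gives $\Gamma_{k+1}\ge e^{z_1}\Gamma_k/2$ for large $n$, and hence $D_{k+1}\le C_1\Gamma_{k+1}$. So $D_k\le C_1\Gamma_k$ for all $k\ge1$. Since $\sum\delta_k\to0$, (4.10) now yields, uniformly in $k\ge1$,
$$\Gamma_k\sim\prod_{p\le i<i_k}\mu_i .$$

Finally fix a large $s_0$, and choose $k$ so that the duration of $[i_k,q)$ tends to some $s\in[s_0,s_0+2]$. By (4.7) and Lemma 3,
$$\limsup_n\big\|e^{-z_1s}T_{i_k,q}u_+-\phi_{i_k}/\mathrm{Ai}'(z_1)^2\big\|_\infty$$
is as small as we please for large $s_0$. Integrate against $\nu_k$, use $D_k\le C_1\Gamma_k$, and let $s_0\to\infty$. We obtain
$$\epsilon_p\int u_-\,T_{p,q}u_+\,dw\sim\mathrm{Ai}'(z_1)^{-2}\prod_{i=p}^{q-1}\mu_i .$$
The lemma follows from (4.9) and $\Lambda(\tau)\sim e^{z_1\tau}/\mathrm{Ai}'(z_1)^2$. ∎

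Put $p^\circ=p-\lfloor n^{7/10}\rfloor$, $q^\circ=q+\lfloor L^{7/10}\rfloor$, $a^\circ=x(p^\circ)$ and $b^\circ=x(q^\circ)$. Let
$$E^\circ=\{U_i\le t(i),\ p^\circ\le i\le q^\circ\}.$$
This event contains $\{B_n\le L\}$, and depends only on $\hat F_n$ on $[a^\circ,b^\circ]$. For fixed $\delta>0$, let $E^\delta\subset E^\circ$ be the event on which

(i) $U_i\le t(i)$ whenever $x(i)\le x^*$;

(ii) $n\hat F_n(a^\circ)<p$, and $|\hat F_n-Q|\le\delta n^{-1/2}$ at $a^\circ$ and at $b^\circ$;

(iii) $nx^*(1-\hat F_n(x^*))\le(1-c_0)L$.

**Lemma 5.** *Both $\tilde P(E^\circ)$ and $\tilde P(E^\delta)$ are asymptotic to $\dfrac\sigma{\omega(a)}e^{-NI_F(\sigma)}R_n$, where*
$$R_n=\frac{(n\sigma/2)^{1/3}\,e^{\Delta/6}\,\Lambda(n^{1/3}J)}{\{ab\,\chi(a)\chi(b)\}^{1/6}\{2\pi nQ(a)(1-Q(b))\}^{1/2}} .$$

Proof: The density of $(U_p,\dots,U_q)$ on the ordered region is
$$n!\,\frac{u_p^{p-1}(1-u_q)^{n-q}}{(p-1)!\,(n-q)!}.$$
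Substitute $u_i=t(i)-m_iw_i$. The constraints and the ordering become $w_i\ge0$ and $w_{i+1}\le1+r_iw_i$. For either event, the remaining requirements split into one on $U_1,\dots,U_p$ and one on $U_q,\dots,U_n$. Given the middle variables these are independent, with probabilities $\pi_-(w_p)$ and $\pi_+(w_q)$, say. So the probability is exactly $\mathcal K\int u_-T_{p,q}u_+\,dw$, where
$$u_-(w)=e^w\Big(1-\frac{m_pw}{t(p)}\Big)_+^{p-1}\pi_-(w),\qquad u_+(w)=e^{-w}\Big(1+\frac{m_qw}{1-t(q)}\Big)^{n-q}\pi_+(w),$$
$$\mathcal K=n!\,\frac{t(p)^{p-1}(1-t(q))^{n-q}}{(p-1)!\,(n-q)!}\;e^{q-p}\prod_{i=p}^qm_i .$$

*The hypotheses of Lemma 4.* The two tangency relations give $t(p)/m_p=p+O(1)$ and $(1-t(q))/m_q=N-q+O(1)$. So the factors in front of $\pi_-$ and $\pi_+$ are bounded, and tend to 1 for $w=o(n^{1/2})$ and $w=o(L^{1/2})$ respectively. Let $w$ be in these ranges.

Given $U_p$, write $U_{p-j}=U_p(p-j+\beta_j)/p$. Then $\beta_j$ has the law of $j-pS_j/S_p$, where $S_j$ are partial sums of standard exponential variables. On $[0,p]$ we have $t''\asymp m_p/p$. By tangency, the constraint $U_{p-j}\le t(p-j)$ takes the form $\beta_j\le\bar\beta_j$, where
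$$\bar\beta_j=(1+o(1))\big(w+\tfrac14\epsilon_p^3j^2\big)+O(1)\ \text{ for }j=o(p),\qquad \bar\beta_j\ge cj^2/p\ \text{ for }C\le j<p .$$
On the event $S_p\ge p/2$, apply Kolmogorov's inequality on dyadic ranges of $j$. It shows that some constraint with $j\ge s_0p^{2/3}$ fails with probability $O(s_0^{-3})+o(1)$. At $j=2s/\epsilon_p^2$ with $s$ bounded, $\epsilon_p\beta_j$ converges to a Brownian motion with variance $2s$, and $\epsilon_p\bar\beta_j=(1+o(1))(\epsilon_pw+s^2)+o(1)$. As $7/10>2/3$, the constraints to the left of $p$ hold with probability $H(\epsilon_pw)+o(1)$, for either event.

On the right write $U_{q+j}=U_q+(1-U_q)(j+\beta_j)/(N-q)$. We have $t''\asymp m_q/(N-q)$ for $v\ge q$ with $x(v)\le x^*$. The same argument, with $N-q$ in place of $p$, gives $H(\epsilon_qw)+o(1)$.

Requirements (ii) and (iii) have conditional probability tending to 1. Indeed $U_p>F(a^\circ)$, and the counts below $a^\circ$, above $b^\circ$ and above $x^*$ are binomial. Their means are
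$$NQ(a^\circ),\qquad N(1-Q(b^\circ)),\qquad N(1-Q(x^*))\le(1-2c_0)L/x^*,$$
each up to $O(1+w)$. The first two variances are $o(n)$, and the third is $O(L)$. Thus Lemma 4 applies.

*The constant.* Let $\hat t$ equal $t$ on $[v_a,v_b]$, and the two tangents outside. Then $N\hat t'=\omega(\overline{x(v)})/\sigma$, so $\int_0^N\log(N\hat t')\,dv=-NI_F(\sigma)$. Replace $\hat t'$ by its average on $[0,p]$, on each unit interval between $p$ and $q$, and on $[q,N]$. This changes the integral by $O(\kappa(p)+\kappa(q)+\sum\kappa(i)^2)=o(1)$. Therefore
$$N^N\Big(\frac{t(p)}p\Big)^p\Big(\frac{1-t(q)}{N-q}\Big)^{N-q}\prod_{i=p+1}^qm_i\sim e^{-NI_F(\sigma)} .$$
We have $m_p/t(p)\sim1/p$ and $1-t(q)\sim(N-q)\omega(b)/L$. Stirling's formula now gives
$$\mathcal K\sim\frac\sigma{\omega(b)}\cdot\frac{e^{-NI_F(\sigma)}}{\{2\pi nQ(a)(1-Q(b))\}^{1/2}} .$$
Finally $(\epsilon_p\epsilon_q)^{1/2}\sim(2/L)^{1/3}\{ab\chi(a)\chi(b)\}^{1/6}$, and $\Lambda(\tau)\sim\Lambda(n^{1/3}J)$ by (4.5). Multiplying these relations proves the lemma. ∎

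**Lemma 6.** *In probability under $\tilde P(\cdot|E^\circ)$, we have $\sup|\hat F_n-Q|\to0$ and*
$$|\hat F_n-Q|(a^\circ)+|\hat F_n-Q|(b^\circ)+\int_{a^\circ}^{b^\circ}|\hat F_n-Q|\,\frac{dx}x=o(n^{-1/2}).$$

Proof: The first two terms are covered by Lemma 5, since $\delta$ is arbitrary. Lemmas 1 and 5 also give $\tilde P(E^\circ)\ge\exp(-nI_F(\sigma)-Cn^{1/3})$.

On $E^\circ$ we have $\hat F_n(x)\ge1-L/(nx)=Q(x)-\sigma/(nx)$ for $x\in[a,b]$. By (4.2) for identical filaments, the density of $\tilde P$ with respect to $Q^{\otimes n}$ is therefore, on $E^\circ$, at most
$$C\exp\Big\{-nI_F(\sigma)-n\int|\hat F_n-Q|\,dV\Big\}.$$
Hence $\int_a^b|\hat F_n-Q|\,dx/x\le n^{-3/5}$ with conditional probability tending to 1. The Dvoretzky–Kiefer–Wolfowitz inequality under $Q^{\otimes n}$ shows in the same way that $\sup|\hat F_n-Q|\le n^{-1/3}\log n$.

The interval $[a^\circ,a]$ then contributes $O(n^{-3/10-1/3}\log n)$. On $[b,b^\circ]$ both $1-\hat F_n$ and $1-Q$ are $O(L/n)$. So this interval contributes at most
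$$CL^{-3/10}\min(L/n,\ n^{-1/3}\log n)\le Cn^{-8/15}\log n .\qquad∎$$

### 4.3 Proof of Theorem 1

Take $F$ from Proposition 1. Since $dQ_j/dG_j$ is proportional to $e^{-V}$,
$$\mathrm{KL}(Q_j\|G_j)=\int_0^1s\operatorname{Var}_{j,s}(V)\,ds,\tag{4.11}$$
the variance being taken under $G_j$ tilted by $e^{-sV}$. Thus $I\asymp\Delta^2$ when $\Delta$ is bounded. When $\Delta\to\infty$, Lemma 1 gives $I\to\infty$. In particular, $n\Delta^2\to\infty$ implies $nI\to\infty$.

*The case $n\Delta^2\to\infty$.* We prove, for each fixed real $u$, that
$$P(B_n\le n\sigma+u/\lambda)\sim e^u\,e^{-nI}R_n\det(\mathrm{Id}-M)^{-1/2}.\tag{4.12}$$
For $u=0$ this is (3.1), since $\Phi(-\sqrt{2nI})\sim e^{-nI}/\sqrt{4\pi nI}$.

Put $L=n\sigma+u/\lambda$ and $\sigma'=L/N$. By Lemma 1(b),
$$\sigma'/\sigma=1+O(d_n),\qquad d_n=\frac1{n(\Delta\wedge1)}=o(n^{-1/2}),\qquad d_n=o(\Delta\wedge1).$$
We apply section 4.2 with the same $F$ and with $\sigma'$ in place of $\sigma$. Write $Q'$ for the corresponding tilted law.

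The point $a$ and the density $dQ/dF$ change by factors $1+O(d_n)$. The quantity $n^{1/3}J$ changes by $O(n^{1/3}d_n)=o(1\wedge n^{1/3}J)$. Thus $\lambda$ and $R_n$ change by factors $1+o(1)$. By Lemma 1(c), the partial derivatives of $NI_F(L/N)$ in $N$ and $L$ are $\log(\sigma/\omega(a))$ and $-\lambda$. Therefore
$$NI_F(\sigma')=nI_F(\sigma)+\log\frac{\sigma}{\omega(a)}-u+o(1),$$
and Lemma 5 gives
$$\tilde P(E^\circ)\sim\tilde P(E^\delta)\sim e^ue^{-nI_F(\sigma)}R_n.\tag{4.13}$$

Use (2.2) for $E^\circ$, with the $\ell_j$ censored at $(a^\circ,b^\circ)$. Since $dQ'/dF$ is constant on both censored ranges,
$$\int\ell_j\,dQ'=\gamma_j\int\frac{dQ'}{dF}\,dG_j=1+O(d_n).$$
Each $\ell_j$ has bounded jumps at $a^\circ$ and $b^\circ$, and $|\ell_j'|\le Cx^{\alpha-1}$ between them. Integrate by parts and apply Lemma 6. In conditional probability, and uniformly in $j$ and $k$,
$$\int\ell_j\,d\hat F_n=1+o(n^{-1/2}),\qquad \int(\ell_j-1)(\ell_k-1)\,d\hat F_n=nM_{jk}+o(1).$$
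The second relation also uses $a^\circ/a\to1$ and $b^\circ/b\to1$.

By Proposition 2 and (D), the normalized permanent is bounded, and it differs from $\det(\mathrm{Id}-M)^{-1/2}$ by $o(1)$ in conditional probability. So $P(E^\circ)$ is asymptotic to the right side of (4.12).

By (4.3) and (4.13), $P(E^\circ\setminus E^\delta)=o(P(E^\circ))$. By (i), (iii) and Lemma 2, $P(B_n\le L\mid E^\delta)\to1$. As $\{B_n\le L\}\subset E^\circ$, (4.12) follows.

*The case $n\Delta^2=O(1)$.* We first record what happens whenever $\Delta\to0$. Then $a/b\to1$ and $\gamma_j\to1$ uniformly. The maximizer $x^0$ of $x(1-\bar G(x))$ satisfies $x^0-b\to0$. Put $v_n=n^{-1}\sum G_j(b)(1-G_j(b))$.

By (4.11), $2I\sim v_n\Delta^2$. Also $J\sim(\sigma/2)^{1/3}(b\chi(b))^{-1/3}\Delta$. The matrix $M$ is entrywise within $o(1/n)$ of the rank one matrix
$$\frac{(G_j(b)-\bar G(b))(G_k(b)-\bar G(b))}{n\,\bar G(b)(1-\bar G(b))}.$$
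By (D), $Q(a)(1-Q(b))\det(\mathrm{Id}-M)\sim v_n$. Hence $K\to1$.

Expanding the tilt gives $Q(x)-\bar G(x)=(v_n+o(1))\Delta$ at $x=b$ and at $x=x^0$. The maximum of $x(1-Q(x))$ is $\sigma$, attained at $b$. That of $x(1-\bar G(x))$ is $\theta_n$, attained at $x^0$. Comparing the two functions at these points,
$$\theta_n-\sigma\sim b\,v_n\Delta.\tag{4.14}$$

Next we recall the normal limit, which holds for every array of concomitants. By (4.3) with all weights 1, the process $\sqrt n(\hat F_n-\bar G)$ on $[0,x^*]$ is bounded in probability and asymptotically equicontinuous, as it is under i.i.d. sampling. By Lemmas 1(a) and 2, the range $x>x^*$ does not contribute to $B_n$, with probability tending to 1. Strict concavity then localizes the supremum at $x^0$, and
$$\sqrt n(B_n/n-\theta_n)=-x^0\sqrt n\,(\hat F_n-\bar G)(x^0)+o_p(1).\tag{4.15}$$

When $n\Delta^2$ is bounded, Lindeberg's theorem and (4.14) give
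$$P(B_n\le n\sigma)=\Phi(-\sqrt{nv_n}\,\Delta)+o(1)=\Phi(-\sqrt{2nI})+o(1).$$
This is bounded away from zero, while $K\to1$ and $\mathcal A(n^{1/3}J)\to1$. Theorem 1 is proved. ∎

For Corollary 1, $\Delta$ is bounded above by Lemma 1, and cannot tend to zero because of (4.14). Hence $I,J,K\asymp1$, and the first term of $\Lambda$ dominates.

For Corollary 2, given the $Y_i$, the selected strengths are independent with laws $G(\cdot|Y_i)$, and $k\hat\theta(y)$ is their bundle strength. The uniformity follows because Theorem 1 holds for every array.

### 4.4 Proof of Theorem 2

By (4.15), $P(B_n\le n\theta_n)\to1/2$, so $\sigma<\theta_n$ eventually. For either choice of $\sigma$ we have $P(B_n\le n\sigma)\sim1/m$. By independence it suffices to show that
$$P(B_n\le n\sigma+u/\lambda)\big/P(B_n\le n\sigma)\to e^u.\tag{4.16}$$

Suppose that $n\sigma\to\infty$. The denominator tends to zero, so the second case of section 4.3 is excluded. Then (4.16) follows from (4.12).

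Suppose instead that $L=n\sigma$ is bounded. As $x\to0$, [A1] gives $\chi(x)\to\rho+1$ and $F(x)/(xf(x))\to1/\rho$, uniformly over mixtures. By (4.1), $\sigma\lambda\to\rho$. So $L+u/\lambda=Le^t$ with $n\rho t\to u$. A change of scale gives
$$P(B_n\le Le^t)=E\Big[\prod_j\frac{e^tg_j(e^tX_j)}{g_j(X_j)};\ B_n\le L\Big].$$
On $\{B_n\le L\}$ the strengths are bounded, and $\sum X_j^\alpha\le\sum_{i\le n}(L/i)^\alpha=o(n)$. By [A1], the logarithm of the product is $n\rho t+O(|t|\sum X_j^\alpha)=u+o(1)$, uniformly on this event. This proves (4.16).

Finally, for the exact quantile $\sigma$, Proposition 1 and Lemma 1(c) give
$$\log m\ge nI\ge n\{\rho\log(1/\sigma)-C\}.$$
If $\limsup\log m/(n\log n)<\rho$, this forces $n\sigma\to\infty$. By Theorem 1, this $\sigma$ makes the right side of (3.1) asymptotic to $1/m$. ∎
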